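# Marginal Consistency from Conserved Meets: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—Werner's marginal consistency algorithm reparameterizes pairs of factors over a commutative semiring until their overlapping marginals agree. His convergence theorem says that in a distributive lattice, every update schedule leads in finitely many steps to the greatest fixed point below the initial network. We prove this theorem by one induction on sets of tuples, using neither closure operators nor the finiteness of finitely generated distributive lattices. The same induction gives a formula for the fixed point and shows that $n-1$ rounds suffice for a network with $n$ tuples. We also restate the accompanying result on the decrease of the upper bound, with a proviso that we show cannot be dropped. Finally, we shorten the known convergence proof for max-sum diffusion and extend it to infinite weights and truncated addition.

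**Index Terms**—Commutative semiring, partition function, marginal consistency, distributive lattice, constraint propagation, max-sum diffusion

## 1 Introduction

Let $E\subseteq 2^V$ be a hypergraph whose hyperedges carry *factors* $f_A(x_A)$ with values in a commutative semiring. The *partition function* and its elementary upper bound are

$$Z(f)=\sum_{x_V}\prod_{A\in E}f_A(x_A),\qquad U(f)=\prod_{A\in E}\sum_{x_A}f_A(x_A). \tag{1}$$

Depending on the semiring, computing $Z(f)$ means solving a crisp, fuzzy or weighted constraint satisfaction problem (CSP) [3].

Werner [10] proposed to improve the bound by repeatedly equalizing the overlapping marginals of two factors while keeping their product. His algorithm includes arc consistency [6] and max-sum diffusion [9]. The central claim of [10] is that in many semirings the algorithm converges and $U$ never increases along the way. Convergence is proved there for distributive lattices [10, Theorem 10], and this is what we call the *main theorem*. The claims about $U$ are [10, Theorems 3 and 4].

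The proof of the main theorem follows Apt's theory of chaotic iteration [1] and consists of two separate arguments. Termination is deduced from the fact, used without proof, that finitely many elements of a distributive lattice generate a finite sublattice. The limit is then identified by a Knaster–Tarski induction, with the updates regarded as closure operators. General termination conditions for soft constraint propagation are studied in [2].

More explicit results are known in semiring provenance. Naaf [7] expressed the greatest solution of a polynomial system over an absorptive, fully continuous semiring as a sum over possibly infinite derivation trees (see also [4]). For idempotent multiplication, his theorem implies that linearly many synchronous iterations suffice. Convergence of max-sum diffusion, left open in [10], was proved for real weights by Voráček and Werner [8].

### 1.1 Contribution

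Our proof of the main theorem (Section 5.1) follows the meets of sets of tuples instead of individual values. It rests on a dichotomy:

> *The meet over a set of tuples either never changes, or some update turns it into a join of meets over larger sets.*

One induction then gives termination, independence of the schedule, and maximality of the fixed point. It uses only the lattice axioms, and the lattice need not be complete or bounded. The proof also yields a formula for the limit and a linear bound on the number of rounds. Neither appears in [10], but both have close precedents in [7]. What we contribute is the argument, which needs no trees, free semirings or continuity.

Section 4 covers the upper bound. There we keep Werner's computation and claim no simplification. We do make explicit a choice of square root on which it depends, and show that the statement is false without that choice. Section 5.2 is a supplement that removes the boundedness lemma from the argument of [8]. Section 5.1 is independent of both.

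## 2 Preliminaries

A **commutative semiring** $(S,+,\times)$ has two associative and commutative operations, the second distributing over the first. No neutral elements are assumed. We write $a\le b$ if $a=b$ or $a+c=b$ for some $c$. Both operations respect this **canonical preorder**, because $b=a+c$ gives $b+d=(a+d)+c$ and $bd=ad+cd$. In a distributive lattice $(S,\vee,\wedge)$ it is the lattice order.

Each variable $i$ of the finite set $V$ has a finite nonempty domain $X_i$, and $X_A=\prod_{i\in A}X_i$. Every variable is assumed to lie in some hyperedge. A **tuple** is a pair $(A,x_A)$ with $A\in E$ and $x_A\in X_A$. We denote the set of tuples by $X_E$ and its size by $n$. A **network** is a map $f\colon X_E\to S$, where $f(A,x_A)=f_A(x_A)$. Networks are compared tuple by tuple.

## 3 The Marginal Consistency Algorithm

**Definition 1.** *Let $A,B\in E$ be distinct and let $z\in X_{A\cap B}$. Let $P$ and $Q$ be the sets of tuples of $A$ and of $B$, respectively, that restrict to $z$. The unordered pair $\{P,Q\}$ is a **link** of $\{A,B\}$, with **sides** $P$ and $Q$.*

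The sides of the links of $\{A,B\}$ are nonempty and partition the tuples of $A$ and $B$. An **update** of $\{A,B\}$ changes $f$ on these tuples only, to a network $f'$ that satisfies, on each of these links,

$$f'(p)\times f'(q)=f(p)\times f(q)\qquad\text{for all }p\in P,\ q\in Q, \tag{2a}$$

$$\sum_{p\in P}f'(p)=\sum_{q\in Q}f'(q). \tag{2b}$$

This is system (4) of [10]. By (2a), an update preserves the function $\prod_{A\in E}f_A$ and hence $Z$.

Fix a nonempty set $J$ of pairs of hyperedges. A network is **marginal consistent** if its sums over the two sides agree on every link of every pair in $J$. A **schedule** is an infinite sequence of pairs from $J$ in which each pair recurs infinitely often. We cut it into **rounds**, which are consecutive finite blocks that each contain every pair of $J$.

**Algorithm 1.** Starting from a network $f^0$, update the pairs in the order given by the schedule.

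A **fixed point** is a network that no update of a pair in $J$ changes. From now on, only links of pairs in $J$ are considered.

## 4 The Upper Bound

**Theorem 1** ([10, Theorem 3]). *Every network satisfies $Z(f)\le U(f)$.*

**Proof.** Expanding $U(f)$ gives one term for each choice of a tuple from every hyperedge. Distinct states $x_V$ give distinct choices, and their terms sum to $Z(f)$. □

Consider an update of a pair with $m$ links. Let $a_i,b_i$ be the old sums over the two sides of link $i$, and let $c_i$ be the common new sum. Summing (2a) over $P\times Q$ gives

$$c_i^2=a_ib_i. \tag{3}$$

**Theorem 2** ([10, Theorem 4]). *Suppose a map $\sqrt{\cdot}\colon S\to S$ satisfies $(\sqrt a)^2=a$ and*

$$\Big(\sum_{i=1}^m\sqrt{a_ib_i}\Big)^2\le\Big(\sum_{i=1}^m a_i\Big)\Big(\sum_{i=1}^m b_i\Big) \tag{4}$$

*for all $m$ and all $a,a_i,b_i\in S$. Then an update with $c_i=\sqrt{a_ib_i}$ for all $i$ satisfies $U(f')\le U(f)$. If square roots are unique, this applies to every update.*

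**Proof.** The updated pair contributes the right-hand side of (4) to the product $U(f)$ and the left-hand side to $U(f')$. The other factors do not change. The last assertion follows from (3). □

The proviso $c_i=\sqrt{a_ib_i}$ is absent from the statement in [10], but it enters the derivation there as equation (14). It cannot be dropped.

**Example 1.** Take $S=\mathbb C$ with ordinary multiplication, and let $a\oplus b$ be $a$ if $a=b$ and $0$ otherwise. This is the flat extension of a group, known from universal algebra [5]. A finite sum equals the common value of its terms if they all agree, and $0$ otherwise, so associativity and distributivity hold. We have $a\le b$ exactly when $a=b$ or $b=0$.

Any choice of square roots satisfies (4). If the right-hand side is $0$, it is the greatest element. Otherwise all $a_i$ agree and all $b_i$ agree, and (4) is an equality.

Now let $E=\{\{1\},\{1,2\}\}$, $|X_1|=2$, $|X_2|=1$ and $f=1$. There are two links, each with one tuple per side. Changing both values on one link to $-1$ satisfies (2), yet it raises $U$ from $1$ to the greatest element $0$.

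**Remark 1.** Condition (4) is also necessary. On the same hypergraph with $|X_1|=m$, replacing the values $a_i,b_i$ on link $i$ by $\sqrt{a_ib_i}$ is an update, and for it the inequality $U(f')\le U(f)$ is precisely (4).

**Remark 2.** If $a+b\in\{a,b\}$ for all $a,b$, no update increases $U$, whichever roots it uses. Indeed, for some $j$ we have $(\sum_i c_i)^2=c_j^2=a_jb_j\le(\sum_i a_i)(\sum_i b_i)$.

## 5 Convergence in Concrete Semirings

### 5.1 Distributive Lattice $(S,\vee,\wedge)$

We first solve (2). On a link $\{P,Q\}$, equations (2b) and (2a) give, in turn,

$$f'(p)=\bigvee_{q\in Q}\big(f'(p)\wedge f'(q)\big)=f(p)\wedge\bigvee_{q\in Q}f(q)\qquad\text{for }p\in P, \tag{5}$$

and symmetrically on $Q$. Conversely, these values satisfy (2a) by absorption, and they make both sides of (2b) equal to $(\bigvee_P f)\wedge(\bigvee_Q f)$. So the update exists, is unique, and increases no value. By uniqueness, the fixed points are exactly the marginal consistent networks.

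For a nonempty set $T$ of tuples, write $f[T]=\bigwedge_{t\in T}f(t)$.

**Definition 2.** *A nonempty set of tuples is **closed** if, for every link, it intersects both sides or neither.*

The set $X_E$ is closed, so all joins below are nonempty.

**Theorem 3** (main theorem). *In a distributive lattice, for every initial network $f^0$ and every schedule, Algorithm 1 reaches within $n-1$ rounds the network*

$$f^*(t)=\bigvee\{\,f^0[C]\mid C\text{ closed},\ t\in C\,\}. \tag{6}$$

*This network is the greatest fixed point $g$ with $g\le f^0$, and it does not depend on the schedule.*

**Proof.** Updates conserve $f[C]$ for every closed set $C$. Indeed, no value increases. Moreover, if $p\in C$ lies on an updated link, then $C$ contains some $q$ on the opposite side, and (5) gives $f'(p)\ge f(p)\wedge f(q)\ge f[C]$.

For nonempty $T$, let $w(T)=\bigvee\{f^0[C]\mid C\text{ closed},\ T\subseteq C\}$. By conservation, the current network always satisfies $f[T]\ge w(T)$, with equality if $T$ is closed. We show by induction on $n-|T|$ that equality holds for every $T$ once $n-|T|$ rounds are complete.

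Only non-closed sets $T$ remain. Such a set intersects one side of some link and misses the other side, $Q$. Round $n-|T|$ updates this link. Immediately afterwards, $f[T]\le\bigvee_{q\in Q}f(q)$ by (2b). Distributivity and the induction hypothesis give

$$f[T]=\bigvee_{q\in Q}f[T\cup\{q\}]=\bigvee_{q\in Q}w(T\cup\{q\})\le w(T).$$

Values never increase, so $f[T]=w(T)$ from then on.

Taking $T=\{t\}$ shows that the network stays at $f^*$ after $n-1$ rounds. Every pair is updated again later, so $f^*$ is a fixed point. Finally, let $g\le f^0$ be a fixed point. The run started at $g$ stays at $g$, so (6) applied to that run gives $g(t)=\bigvee\{g[C]\mid C\text{ closed},\ t\in C\}\le f^*(t)$. □

**Example 2.** For $S=\{0,1\}$, formula (6) is the familiar description of local consistency in a crisp CSP: a tuple survives exactly when it belongs to a set of allowed tuples that support one another.

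### 5.2 Semirings of Max-Sum Type

We consider $(\mathbb R,\max,+)$, its extension by $-\infty$, and the truncated semiring on $[-1,0]$ with product $\max\{-1,y+z\}$. We first make all values non-negative. In the first two semirings we exponentiate, which turns the semiring product into ordinary multiplication. In the third we add $1$, which gives the product $\max\{0,y+z-1\}$ on $[0,1]$.

The links of a pair are disjoint, so an update splits into **steps**, one per link. Name the sides so that $a=\max_P f\ge b=\max_Q f$. The updates of [10, equations (24) and (26)] then read as follows.

1. *Ordinary product.* If $b>0$, multiply the values on $P$ by $\sqrt{b/a}$ and those on $Q$ by $\sqrt{a/b}$. If $b=0$, set the values on $P$ to zero. Both maxima become $c=\sqrt{ab}$.
2. *Truncated product.* Add $(a-b)/2$ on $Q$ and subtract it on $P$, replacing negative results by zero. Both maxima become $c=(a+b)/2$. A value that is cut off has product zero with every value on $Q$, both before and after the step, so (2a) holds.

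Let $\delta=a-c\ge0$. Values on $P$ fall by at most $\delta$, and values on $Q$ rise by at most $c-b$. Since $2c\le a+b$, no value moves by more than $\delta$, and $a-b\le2\delta$.

**Theorem 4.** *In these three semirings and with these updates, Algorithm 1 converges for every schedule. The limit is a marginal consistent network with the same product of factors as $f^0$.*

**Proof.** With ordinary summation, define

$$\Phi(f)=\sum_{\emptyset\ne T\subseteq X_E}\ \max_{t\in T}f(t)\ \ge 0.$$

We claim that each step lowers $\Phi$ by at least $\delta$. Choose $p\in P$ with $f(p)=a$. The term of $\{p\}$ falls by $\delta$. Group the other terms into pairs $T$ and $T\cup\{p\}$, where $T$ is nonempty and $p\notin T$.

If the maximum over $T$ does not rise, neither does that over $T\cup\{p\}$. If it rises, it does so by at most $\delta$, and its new value is attained on the link. It is then at most $c$ both before and after the step, so the maximum over $T\cup\{p\}$ falls from $a$ to $c$. In neither case does the sum of the two terms rise, which proves the claim.

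Hence the numbers $\delta$ over all steps sum to at most $\Phi(f^0)$, and every value converges. Each link is visited infinitely often and $a-b\le2\delta\to0$, so the limit is marginal consistent. The product of factors is preserved in the limit by continuity.

For $(\mathbb R,\max,+)$, the exponentiated product is positive at every $x_V$, and every tuple occurs in such a product. The limit values are therefore positive, and their logarithms are finite. □

**Remark 3.** The potential is due to Voráček and Werner. If $y_1\le\dots\le y_n$ are the sorted values, then $\Phi=\sum_r2^{r-1}y_r$, which is half of their energy $E_2$, and its decrease is a form of [8, Lemma 2.8]. They evaluate it on the additive weights, so they need a separate lower bound on those weights [8, Lemma 3.2]. Evaluating it after exponentiation makes that lemma unnecessary for convergence of the network. It also admits weights that equal or tend to $-\infty$.

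## 6 Summary

In a distributive lattice, the meet over a closed set of tuples is conserved, and every other meet is eventually a join of conserved ones. This proves Werner's convergence theorem in full, with an explicit limit and a bound of $n-1$ rounds.

The decrease of the upper bound holds for updates that use the designated square root and can fail for others. In three semirings of max-sum type, convergence follows from the energy of Voráček and Werner once the values are made non-negative. We have not addressed convergence in the sum-product, lexicographic and expectation semirings, which [10] discusses outside its theorems.
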